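# Fast Compatible Relaxation Implies Sparse Interpolation for Diagonally Dominant Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast compatible relaxation guarantees that a coarse grid admits a good interpolation operator, but the operator supplied by the theory is generally dense. We show that it can be replaced by a sparse one, on the same grid, whenever the matrix is symmetric positive definite and diagonally dominant after diagonal scaling, and the coarse variables are a subset of the fine ones. No bound depends on the condition number. For M-matrices and pointwise relaxation, the ideal value of the weak approximation measure is attained exactly, with no more nonzeros than the lower triangle of the matrix. For arbitrary signs, it is attained within a factor $1+\epsilon$ with $O(n\epsilon^{-1}\log(2/\epsilon))$ nonzeros. We also obtain bounded row lengths on graphs of polynomial growth, and we treat overlapping Schwarz relaxation and nested grids. Finally, for pointwise relaxation, we determine exactly which element matrices have this property under arbitrary assembly.

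**Key words.** algebraic multigrid, compatible relaxation, ideal interpolation, spectral sparsification

## 1. Introduction

An algebraic multigrid (AMG) method selects a coarse grid and then interpolates from it. The classical theory [20] and the reduction-based theory [16, 17] produce sparse interpolation when each fine point is strongly tied to the coarse grid or to the boundary. Brandt [5] proposed a much less restrictive test: a grid should be accepted if *compatible relaxation*, that is, relaxation with the coarse variables frozen, converges quickly.

Falgout and Vassilevski [11] put this test on a firm basis. They introduced a measure that controls two-grid convergence, minimized it over all interpolation operators, and bounded the minimum in terms of the compatible relaxation rate. Their minimizer, now called *ideal interpolation*, is generally dense. At the end of their Section 3, they leave open whether a grid that passes the test admits a practical interpolation operator.

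Compatible relaxation has since become a standard design tool [6, 7, 19]. The usual argument for sparsity is that the ideal weights decay exponentially with graph distance [8, 9]. However, the truncation error must be small relative to the energy of the smoothest vectors, so this argument needs a radius proportional to the logarithm of the condition number. With large coefficient jumps, or on expanding graphs, it may give no sparsity at all.

Two other results are closely related. Xu and Zhang [23] observed that the minimizer of the measure need not be unique. Kyng et al. [15] constructed multilevel methods of linear size for diagonally dominant matrices, on grids that they select to make the fine block strongly diagonally dominant. We know of no earlier bound, independent of the condition number, that derives sparsity from compatible relaxation alone.

In this paper, we settle the question for symmetric positive definite (SPD) matrices that are diagonally dominant after scaling. The coarse grid is any subset of the $n$ unknowns, and no point is added to it. Let $K$ be the ideal measure for pointwise relaxation, so that damped Jacobi compatible relaxation has rate $1-1/(2K)$. We prove the following.

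1. For M-matrices, the min-max problem of [11] with a diagonal weight has an *exact* solution with no more nonzeros than the lower triangle of the matrix (Theorem 3.2).
2. For arbitrary signs, $O(n\epsilon^{-1}\log(2/\epsilon))$ nonzeros bring the measure within a factor $1+\epsilon$ of $K$, however dense the matrix is (Theorem 4.3).
3. If balls of radius $r$ in the matrix graph have $O(r^d)$ points, then $O((\sqrt K\log(2K/\epsilon))^d)$ nonzeros *per row* reproduce the ideal coarse energy within a factor $1+\epsilon$ (Theorem 4.6).
4. An analogue of the second result holds for overlapping Schwarz relaxation (Theorem 5.2). Geometrically shrinking nested grids that pass the test on every level support a uniform preconditioner of linear cost (Theorem 5.3).
5. Consider all matrices assembled from a given element matrix. If its range is spanned by vectors with at most two nonzeros, fast pointwise compatible relaxation implies good interpolation with $O(n)$ nonzeros. For every other element matrix, order $n^2/\log^2 n$ nonzeros can be necessary (Theorem 6.1).

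Our benchmark is the ideal measure of the given grid. With full smoothing, the true two-grid rate can be better than this measure predicts [6]. Setup cost is bounded only in Section 3; the later results concern existence.

In Section 2, we fix notation. Section 3 treats M-matrices, and Section 4 treats arbitrary signs. In Section 5, we turn to subspace correction and to several levels. Section 6 contains the lower bounds and the application to finite elements.

## 2. Measures and Ideal Interpolation

Let $A$ be an SPD matrix indexed by $\Omega=\{1,\dots,n\}$, with diagonal $D$. We write $\|v\|_A^2=\langle Av,v\rangle$, use $\preceq$ for the ordering of quadratic forms, and let $\operatorname{nnz}$ count nonzeros.

Fix a splitting $\Omega=F\cup C$ with $F\ne\emptyset$, and let $Rv=v|_C$. An *interpolation operator* is a matrix $P$ with $RP=I$. For an SPD matrix $X$, define

$$
\mu_X(P)=\max_{v\neq0}\frac{\|v-PRv\|_X^2}{\|v\|_A^2},\qquad
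\mu_X^\star=\max_{v\ne0,\ Rv=0}\frac{\|v\|_X^2}{\|v\|_A^2}. \tag{2.1}
$$

We use three results from [11, Theorems 2.2, 3.1 and 4.2].

- Let $M+M^T-A$ be SPD and set $\widetilde M=M(M+M^T-A)^{-1}M^T$. The Galerkin two-grid method with one step of the smoother $M$ contracts the energy norm by a factor at most $(1-1/\mu_{\widetilde M}(P))^{1/2}$.
- The minimum of $\mu_X(P)$ is $\mu_X^\star$. It is attained by the ideal operator $P_\star$, whose $F$-rows are $-A_{ff}^{-1}A_{fc}$.
- If $\|PRv\|_A^2\le\eta\|v\|_A^2$ for all $v$, then $\mu_X(P)\le\eta\mu_X^\star$ for every SPD $X$.

Note that $\widetilde M\preceq M$ when $M$ is symmetric and $A\preceq M$.

Let $\Sigma=P_\star^TAP_\star$ be the Schur complement. The range of $P_\star$ is $A$-orthogonal to all vectors vanishing on $C$. Hence $\|Rv\|_\Sigma\le\|v\|_A$, and

$$
\|Py\|_A^2=\|y\|_\Sigma^2+\|(P-P_\star)y\|_A^2. \tag{2.2}
$$

**Lemma 2.1.** *Let $\beta$ be the least nonnegative constant such that $\|(P-P_\star)y\|_X^2\le\beta\|y\|_\Sigma^2$ for all $y$. Then $\beta\le\mu_X(P)\le\mu_X^\star+\beta$.*

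*Proof.* For the first inequality, take $v=P_\star y$ in (2.1). For the second, write $v=f+P_\star y$ with $Rf=0$. Then

$$
\|v-Py\|_X\le\sqrt{\mu_X^\star}\,\|f\|_A+\sqrt\beta\,\|y\|_\Sigma\le\sqrt{\mu_X^\star+\beta}\,\|v\|_A. \qquad\square
$$

We call $A$ *scaled diagonally dominant* if $ZAZ$ is weakly diagonally dominant for some positive diagonal $Z$. Every SPD M-matrix qualifies, with $Z=\operatorname{diag}(A^{-1}\mathbf 1)$. Replacing $A,X,P$ by $ZAZ$, $ZXZ$, $Z^{-1}PZ_{cc}$ changes neither the measures nor the sparsity. **In Sections 3–5, we therefore take $A$ to be SPD and diagonally dominant.** The existence results then hold for all SPD scaled diagonally dominant matrices.

For $i\neq j$, write $A_{ij}=-\sigma_{ij}a_{ij}$ with $a_{ij}\ge0$ and $\sigma_{ij}=\pm1$. Add a *ground point* $0$, at which all vectors vanish, and set $a_{i0}=A_{ii}-\sum_{j\in\Omega\setminus\{i\}}a_{ij}$ and $\sigma_{i0}=1$. The *edges* are the pairs with $a_{ij}>0$, and

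$$
\|v\|_A^2=\sum_{\{i,j\}}a_{ij}(v_i-\sigma_{ij}v_j)^2. \tag{2.3}
$$

In particular, $A\preceq2D$. Compatible relaxation with $M=2D$ has rate $1-1/(2\mu_D^\star)$, and $\mu_D^\star\ge1$.

For a family $e=(e_i)$ of Euclidean vectors, let $\mathcal E(e)$ denote the sum (2.3) with squared Euclidean norms. If $Y$ is the Gram matrix of $e$, then $\mathcal E(e)=\operatorname{tr}(AY)$.

## 3. A Sparse Solution of the Min-Max Problem

In this section, $A$ is an M-matrix, so all $\sigma_{ij}=1$, and $X=\operatorname{diag}(x_i)$ is positive. The idea is to regard the slowest error of compatible relaxation as an electric potential. Each fine point interpolates from the coarse points that its current reaches. The estimate along paths is the weighted Cauchy–Schwarz argument used for Markov chains in [10, 14].

**Lemma 3.1.** *Let $\phi$ be positive on $F$ and zero on $C$, and suppose that, for some $K>0$,*

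$$
(A\phi)_i\ge x_i\phi_i/K\qquad(i\in F). \tag{3.1}
$$

*Then one can compute, in $O(\operatorname{nnz}(A)\log 2n)$ operations, a nonnegative interpolation operator $P$ with*

$$
\mu_X(P)\le K,\qquad \operatorname{nnz}(P)\le(\operatorname{nnz}(A)+n)/2 .
$$

*Proof.* Direct each edge with $\phi_i>\phi_j$ from $i$ to $j$, and give it the flow $a_{ij}(\phi_i-\phi_j)$. At $i\in F$, the outflow exceeds the inflow by $g_i=(A\phi)_i>0$.

We decompose this flow into paths. Visit the points of $F$ in order of decreasing $\phi$. At $i$, concatenate the lists of packets that have arrived, and append a new packet of size $g_i$ with origin $i$. The total size now equals the outflow. Cut the list into consecutive pieces whose sizes are the flows on the outgoing edges, and send each piece along its edge. A packet that is cut becomes two packets with the same origin and history.

The visit to $i$ increases the number of packets by at most the number of edges leaving $i$. The final number of packets is therefore at most $(\operatorname{nnz}(A)-n)/2+|F|$. If the lists are stored as balanced trees with subtree sums, each concatenation or cut costs $O(\log 2n)$ operations. Only origins and sizes need to be stored.

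Each final packet has a size $q_\gamma$ and has followed a path $\gamma$ from its origin to $C\cup\{0\}$. The sizes with origin $i$ sum to $g_i$, and the sizes crossing an edge sum to the flow on that edge. Define

$$
w_{ic}=\frac1{g_i}\sum_{\gamma:\,i\to c}q_\gamma\qquad(i\in F,\ c\in C\cup\{0\}),
$$

and set $P_{ic}=w_{ic}$ for $c\in C$. Together with the $|C|$ identity rows, this gives the stated number of nonzeros.

Along a path $\gamma$ from $i$ to $c$, the drops of $\phi$ are positive and sum to $\phi_i$. Thus

$$
(v_i-v_c)^2\le\phi_i\sum_{(j,k)\in\gamma}\frac{(v_j-v_k)^2}{\phi_j-\phi_k}.
$$

Since $\sum_cw_{ic}=1$, Jensen's inequality and (3.1) give

$$
\begin{aligned}
\|v-PRv\|_X^2&\le\sum_{i\in F}x_i\sum_cw_{ic}(v_i-v_c)^2\\
&\le K\sum_\gamma q_\gamma\sum_{(j,k)\in\gamma}\frac{(v_j-v_k)^2}{\phi_j-\phi_k}
=K\sum_{\phi_j>\phi_k}a_{jk}(v_j-v_k)^2\le K\|v\|_A^2. \qquad\square
\end{aligned}
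$$

**Theorem 3.2.** *Let $A$ be an SPD M-matrix, $X$ a positive diagonal matrix, and $C$ any coarse grid. There is a nonnegative interpolation operator $P$ with*

$$
\mu_X(P)=\mu_X^\star,\qquad \operatorname{nnz}(P)\le(\operatorname{nnz}(A)+n)/2 .
$$

*Proof.* On each connected component of the graph of $A_{ff}$, let $\phi$ be a lowest eigenvector of $A_{ff}\phi=\lambda X_{ff}\phi$. By the Perron–Frobenius theorem it can be taken positive, and $\lambda\ge1/\mu_X^\star$. Apply Lemma 3.1 with $K=\mu_X^\star$. $\square$

An eigenvector is not needed in practice. The coarsening algorithm of [11, Section 5.3] stops when one sweep of compatible relaxation reduces every component of its iterate by a given factor. For Jacobi relaxation, this stopping test is precisely (3.1).

**Corollary 3.3.** *Let $A$ be a diagonally dominant SPD M-matrix and $M=2D$. Suppose that a positive vector $\phi$ on $F$ satisfies $(I-M_{ff}^{-1}A_{ff})\phi\le\theta\phi$ componentwise, with $\theta<1$. Then the operator of Lemma 3.1 gives a two-grid convergence factor at most $\sqrt\theta$.*

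*Proof.* Condition (3.1) holds with $X=M$ and $K=1/(1-\theta)$, and $\widetilde M\preceq M$. $\square$

## 4. Building Nearly Ideal Interpolation

We now allow arbitrary signs, so that no positive potential is available. We also ask for more: an approximation of $P_\star$ itself, with an error that is small relative to the coarse energy.

### 4.1. Arbitrary graphs

Let $X=\operatorname{diag}(x_i)$ be positive, and set $K=\mu_X^\star$. A *random rule* assigns to each $i\in F$ a random functional $\xi_i$, equal either to $0$ or to $y\mapsto\pm y_c$ for some $c\in C$. We also set $\xi_c(y)=y_c$ and $\xi_0=0$. The mean of the rule is the interpolation operator $(Py)_i=\mathbb E\,\xi_i(y)$. Define

$$
V(y)=\sum_{i\in F}x_i\operatorname{Var}\xi_i(y),
$$

$$
L(v)=\sum_{i\in F}x_i\,\mathbb E\big(v_i-\xi_i(Rv)\big)^2=\|v-PRv\|_X^2+V(Rv). \tag{4.1}
$$

We first find a rule with small $L$, then relax it, and finally sparsify it. The minimax step follows a pattern familiar from vertex sparsification [18]. The separation of length and direction is also used in Cheeger inequalities for connection Laplacians [1].

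**Lemma 4.1.** *There is a random rule with $L(v)\le2K\|v\|_A^2$ for all $v$.*

*Proof.* Identify $L$ with its matrix. The quantity $\operatorname{tr}(LY)$ is bilinear in the probabilities of the rule and in $Y$. By the minimax theorem, it suffices to find, for each $Y\succeq0$ with $\operatorname{tr}(AY)=1$, a rule with $\operatorname{tr}(LY)\le2K$.

Write $Y$ as the Gram matrix of $e$. Let $f(p)$ be the distance from $p$ to the set $\{0\}\cup\{\pm e_c:c\in C\}$. Choosing a nearest point for each $i$ gives a rule with $\operatorname{tr}(LY)=\sum_ix_if(e_i)^2$.

The function $f$ is even and 1-Lipschitz, and $f(p)\le|p|$. Put $\hat p=p/|p|$ and $\Phi(p)=f(p)\hat p$, with $\Phi(0)=0$. Then $\Phi$ is odd, and

$$
|\Phi(p)-\Phi(q)|^2=(f(p)-f(q))^2+f(p)f(q)|\hat p-\hat q|^2\le2|p-q|^2,
$$

because $|p||q||\hat p-\hat q|^2\le|p-q|^2$. The bound also holds if $p$ or $q$ is zero. Hence $\mathcal E(\Phi(e))\le2$. Each coordinate of $\Phi(e)$ vanishes on $C$, so (2.1) gives

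$$
\sum_ix_if(e_i)^2=\sum_ix_i|\Phi(e_i)|^2\le K\mathcal E(\Phi(e))\le2K. \qquad\square
$$

The next lemma shows that relaxation reduces the bias exponentially, while the variance grows only linearly.

**Lemma 4.2.** *For each $t>0$, there is a random rule such that, for all $y$,*

$$
\|(P-P_\star)y\|_X^2\le2Ke^{-2t/K}\|y\|_\Sigma^2,\qquad V(y)\le(4K+2t)\|y\|_\Sigma^2 .
$$

*Proof.* Start from Lemma 4.1, and write $u=Py$ and $z=u-P_\star y$. Taking $v=P_\star y$ in (4.1) gives

$$
\|z\|_X^2+V(y)\le2K\|y\|_\Sigma^2. \tag{4.2}
$$

Choose an integer $\nu$ so large that $\tau=t/\nu$ satisfies $\tau A\preceq X$. Form a new rule as follows. For $j\ne i$, including $j=0$, let $\xi_i'$ be a copy of $\sigma_{ij}\xi_j$ with probability $p_{ij}=\tau a_{ij}/x_i$. With the remaining probability $p_{ii}=1-\tau A_{ii}/x_i$, let it be a copy of $\xi_i$.

On $F$, the new bias is $z'=(I-\tau X_{ff}^{-1}A_{ff})z$. The eigenvalues of $\tau X_{ff}^{-1}A_{ff}$ lie in $[\tau/K,1]$, so

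$$
\|z'\|_X\le e^{-\tau/K}\|z\|_X,\qquad \|z'\|_X^2\le\|z\|_X^2-\tau\|z\|_A^2 .
$$

By the law of total variance,

$$
\operatorname{Var}\xi_i'(y)\le\sum_{j\in F}p_{ij}\operatorname{Var}\xi_j(y)+\sum_{j\ne i}p_{ij}(u_i-\sigma_{ij}u_j)^2 .
$$

Multiply by $x_i$ and sum over $F$. Since $\sum_{i\in F}x_ip_{ij}\le x_j$ for $j\in F$, equations (2.3) and (2.2) give

$$
V'(y)\le V(y)+2\tau\|u\|_A^2=V(y)+2\tau\|y\|_\Sigma^2+2\tau\|z\|_A^2 .
$$

Thus $V(y)+2\|z\|_X^2$ increases by at most $2\tau\|y\|_\Sigma^2$. Repeat the step $\nu$ times and use (4.2). $\square$

We need the theorem of Batson, Spielman and Srivastava [2], in the following form. *If $L$ is a finite sum of rank-one positive semidefinite forms on $\mathbb R^n$ and $0<\delta<1$, then some nonnegative reweighting $\widetilde L$, with at most $\lceil n/\delta^2\rceil$ terms, satisfies $(1-\delta)^2L\preceq\widetilde L\preceq(1+\delta)^2L$.*

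**Theorem 4.3.** *Let $A$ be SPD and scaled diagonally dominant, $X$ positive diagonal, $C$ any coarse grid, and $0<\epsilon\le1$. There is an interpolation operator $P$ with $O(n\epsilon^{-1}\log(2/\epsilon))$ nonzeros such that*

$$
\|(P-P_\star)y\|_X^2\le\epsilon\,\mu_X^\star\|y\|_\Sigma^2\quad\text{for all }y. \tag{4.3}
$$

*In particular, $\mu_X(P)\le(1+\epsilon)\mu_X^\star$. The implied constant is absolute.*

*Proof.* Apply Lemma 4.2 with $t=\frac K2\ln(8/\epsilon)$. Call the mean of the resulting rule $\bar P$, and put $\ell=4+\ln(8/\epsilon)$. Then

$$
\|(\bar P-P_\star)y\|_X\le\tfrac12\sqrt{\epsilon K}\,\|y\|_\Sigma,\qquad V(y)\le K\ell\|y\|_\Sigma^2 .
$$

Sparsify the form (4.1) with $\delta=\frac1{16}\sqrt{\epsilon/\ell}$, obtaining

$$
\widetilde L(v)=\sum_{i,\xi}s_{i\xi}\big(v_i-\xi(Rv)\big)^2 .
$$

Every $i\in F$ retains a term, because $\widetilde L$ is positive on the $i$th unit vector. Let row $i$ of $P$ be the average of the functionals $\xi$ with weights $s_{i\xi}$. Then $\operatorname{nnz}(P)\le n+\lceil n/\delta^2\rceil$.

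The vectors $u=\bar Py$ and $\tilde u=Py$ minimize $L$ and $\widetilde L$, respectively, subject to $Rv=y$. Put $g=\tilde u-u$. In terms of the associated bilinear forms, $L(u,g)=\widetilde L(\tilde u,g)=0$. Also, $L(g)=\|g\|_X^2$ and $L(u)=V(y)$. The form $(1+\delta^2)L-\widetilde L$ lies between $-2\delta L$ and $2\delta L$, so

$$
(1-\delta)^2\|g\|_X^2\le\widetilde L(g)=\big((1+\delta^2)L-\widetilde L\big)(u,g)\le2\delta\sqrt{V(y)}\,\|g\|_X .
$$

It follows that $\|g\|_X\le8\delta\sqrt{K\ell}\,\|y\|_\Sigma=\frac12\sqrt{\epsilon K}\,\|y\|_\Sigma$. This proves (4.3), and Lemma 2.1 gives the bound on the measure. $\square$

**Corollary 4.4.** *Under the same assumptions on $A$, $C$ and $\epsilon$, let $K=\mu_D^\star$. There is an interpolation operator with $O(n(K/\epsilon)\log(2K/\epsilon))$ nonzeros such that*

$$
\Sigma\preceq P^TAP\preceq(1+\epsilon)\Sigma. \tag{4.4}
$$

*This single operator satisfies $\mu_X(P)\le(1+\epsilon)\mu_X^\star$ for every SPD matrix $X$.*

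*Proof.* Apply Theorem 4.3 with weight $D$ and accuracy $\epsilon/(2K)$. Then (4.4) follows from (2.2) and $A\preceq2D$. It implies $\|PRv\|_A^2\le(1+\epsilon)\|v\|_A^2$, which gives the last claim. $\square$

### 4.2. Graphs of polynomial growth

A bound on $\operatorname{nnz}(P)$ does not control the fill in $P^TAP$. On mesh-like graphs, we can bound every row. Let $N(r)$ be the largest number of points in a ball of radius $r$ in the graph of $A$, with the ground point excluded. Assume that

$$
N(r)\le\gamma r^d\qquad(r\ge1). \tag{4.5}
$$

Nothing is assumed about the sizes of the entries. In this subsection, $K=\mu_D^\star$, and implied constants depend only on $\gamma$ and $d$.

**Lemma 4.5.** *Under (4.5), there is an interpolation operator $P_0$ with at most one nonzero per row and $\mu_D(P_0)=O((K\log2K)^{3d+2})$.*

*Proof.* Let $r$ be the least positive integer with $(1+\frac1{2K})^r>4N(r)^2$. Then $r=O(K\log2K)$. Put $N=N(r)$ and $\Lambda=8KN^2$.

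Fix $i\in F$, and call an edge *strong* if its weight is at least $A_{ii}/\Lambda$. Let $U_s$ be the set of points reached from $i$ by at most $s$ strong edges within $\Omega$. Choose a breadth-first tree on $U_r$, and let $\sigma_j$ be the product of the signs on the tree path from $i$ to $j$. We claim that at least one of the following holds:

- (a) Some $j\in U_r$ lies in $C$ or has $A_{jj}>4NA_{ii}$.
- (b) Some $j\in U_r$ has a strong edge to the ground.
- (c) Some strong edge $\{j,k\}\subset U_r$ has $\sigma_j\ne\sigma_{jk}\sigma_k$.

Suppose not, and put $m_s=\sum_{j\in U_s}A_{jj}$. For $s<r$, test (2.1) with the vector equal to $\sigma_j$ on $U_s$ and zero elsewhere. Strong edges inside $U_s$ contribute no energy. Strong edges leaving $U_s$ contribute at most $m_{s+1}-m_s$. At most $N^2$ other edges meet $U_s$, and together they contribute at most $4N^2A_{ii}/\Lambda\le m_s/(2K)$. Therefore $m_{s+1}\ge(1+\frac1{2K})m_s$. This gives $m_r>4N^2A_{ii}$, which is impossible when (a) fails. The claim follows.

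In case (a), put $\zeta_i(v)=\sigma_jv_j$. Otherwise, put $\zeta_i=0$. In each case, $v_i-\zeta_i(v)$ is a combination of at most $2r+1$ strong edge differences, with coefficients of modulus at most one. In case (c), this follows from

$$
2v_i=(v_i-\sigma_jv_j)+(v_i-\sigma_kv_k)+\sigma_j(v_j-\sigma_{jk}v_k).
$$

Each edge is used by at most $N$ points $i$. By the Cauchy–Schwarz inequality,

$$
\sum_{i\in F}A_{ii}\big(v_i-\zeta_i(v)\big)^2\le(2r+1)\Lambda N\|v\|_A^2 . \tag{4.6}
$$

Let row $i$ of $P_0$ be $\sigma_j$ times row $j$ in case (a), and zero otherwise. The recursion terminates, since each step either enters $C$ or increases the diagonal entry.

The error $z=v-P_0Rv$ vanishes on $C$. On $F$, it equals $v_i-\zeta_i(v)$, plus $\sigma_jz_j$ in case (a). Each $j\in F$ is selected by at most $N$ points $i$, all with $A_{ii}<A_{jj}/(4N)$. The added terms thus form a vector of $D$-norm at most $\frac12\|z\|_D$. With (4.6), this yields $\mu_D(P_0)\le32(2r+1)KN^3$. $\square$

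We now smooth $P_0$, as in smoothed aggregation [21]. The number of steps is independent of the condition number because the initial error already is.

**Theorem 4.6.** *Let $A$ be SPD and scaled diagonally dominant, and assume (4.5). Let $C$ be any coarse grid, $K=\mu_D^\star$, and $0<\epsilon\le1$. There is an interpolation operator satisfying (4.4) with at most*

$$
s=O\big((\sqrt K\log(2K/\epsilon))^d\big)
$$

*nonzeros in each row. Moreover, $\operatorname{nnz}(P^TAP)\le s^2\operatorname{nnz}(A)$.*

*Proof.* The spectrum of $D_{ff}^{-1}A_{ff}$ lies in $[1/K,2]$. The scaled Chebyshev polynomial $p$ of degree $\nu$, normalized by $p(0)=1$, satisfies $|p|\le2e^{-\nu/\sqrt K}$ on this interval.

Let $G$ be $D^{-1}A$ with its $C$-rows set to zero, and put $P=p(G)P_0$. Then $RP=I$. Since $GP_\star=0$, we have $P-P_\star=p(G)(P_0-P_\star)$. Lemma 2.1 gives

$$
\|(P-P_\star)y\|_A^2\le8e^{-2\nu/\sqrt K}\mu_D(P_0)\|y\|_\Sigma^2 .
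$$

By Lemma 4.5 and (2.2), (4.4) holds for some $\nu=O(\sqrt K\log(2K/\epsilon))$. Each row of $P$ combines at most $N(\nu)$ rows of $P_0$. Finally, each nonzero of $A$ contributes to at most $s^2$ entries of $P^TAP$. $\square$

## 5. General Relaxation and Several Levels

### 5.1. Subspace correction

A stronger smoother can make compatible relaxation fast even when $\mu_D^\star$ is huge, and then Corollary 4.4 is of little use. Let subdomains $\Omega_l$ cover $\Omega$. Suppose that each has at most $b$ points and that each point lies in at most $q$ of them. The additive Schwarz matrix $M$ with exact local solves satisfies the standard identity (see, e.g., [22])

$$
\|v\|_M^2=\min\Big\{\sum_l\|v^l\|_A^2:\ v=\sum_lv^l,\ \operatorname{supp}v^l\subset\Omega_l\Big\}. \tag{5.1}
$$

The case $q=1$ covers block and line Jacobi relaxation. If the compatible Schwarz iteration has rate $\rho<1$, then $\mu_M^\star\le1/(1-\rho)$, by the proof of [11, Theorem 5.3].

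A *partition of unity* assigns to each $i\in\Omega$ a probability vector $\chi(i)=(\chi_l(i))_l$, supported on the subdomains containing $i$. Set

$$
x_i^l=\sum_{j\in\Omega\setminus\{i\}}a_{ij}\big(\chi_l(i)-\chi_l(j)\big)^2,\qquad x_i=\sum_lx_i^l .
$$

Such weights are familiar from spectral coarse spaces [13]. We show that $\chi$ can be chosen so that they are controlled by $\mu_M^\star$.

**Lemma 5.1.** *There is a partition of unity such that $\sum_ix_iv_i^2\le4q\mu_M^\star\|v\|_A^2$ whenever $Rv=0$.*

*Proof.* Let $Y$ range over the positive semidefinite matrices supported on $F\times F$ with $\operatorname{tr}(AY)=1$. The function $\sum_ix_iY_{ii}$ is convex in $\chi$ and linear in $Y$. By the minimax theorem, we may let $\chi$ depend on $Y$.

Write $Y$ as the Gram matrix of $e$. Applying (5.1) to each coordinate gives $e=\sum_le^l$, with $e^l$ supported in $\Omega_l$ and $\sum_l\mathcal E(e^l)\le\mu_M^\star$. The vectors $r_i=(|e_i^l|)_l$ satisfy

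$$
|e_i|^2\le q|r_i|^2,\qquad\sum_{\{i,j\}\subset\Omega}a_{ij}|r_i-r_j|^2\le\mu_M^\star .
$$

Set $\chi_l(i)=|e_i^l|^2/|r_i|^2$, and make any admissible choice when $r_i=0$. Then

$$
|r_i|^2|\chi(i)-\chi(j)|^2\le2|r_i-r_j|^2 . \tag{5.2}
$$

This is clear if either vector is zero. Otherwise, let $\alpha$ be the angle between them. The vector $\chi(i)-\chi(j)$ is the diagonal of $\hat r_i\hat r_i^T-\hat r_j\hat r_j^T$, whose Frobenius norm is $\sqrt2\sin\alpha$. Since $|r_i|\sin\alpha\le|r_i-r_j|$, (5.2) follows.

Multiplying (5.2) by $qa_{ij}$ and summing over ordered pairs gives $\sum_ix_i|e_i|^2\le4q\mu_M^\star$. $\square$

**Theorem 5.2.** *Let $A$ be SPD and scaled diagonally dominant, with subdomains as above. For any coarse grid, there is an interpolation operator with $O(bqn)$ nonzeros and*

$$
\mu_M(P)\le8q\mu_M^\star+3 .
$$

*Proof.* Take $\chi$ from Lemma 5.1. Apply Theorem 4.3, with $\epsilon=1$, to $X=\operatorname{diag}(x_i)+\tau I$, where $0\prec\tau I\preceq A/2$. This gives $P_0$ with $O(n)$ nonzeros and $\mu_X(P_0)\le8q\mu_M^\star+1$.

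For $u\in\mathbb R^{\Omega_l}$, define

$$
\mathcal E_l(u)=\sum_{\{i,j\}\subset\Omega_l}a_{ij}\Big(\frac{\chi_l(i)+\chi_l(j)}2\Big)^2(u_i-\sigma_{ij}u_j)^2+\sum_{i\in\Omega_l}a_{i0}\chi_l(i)^2u_i^2 .
$$

Then $\sum_l\mathcal E_l(v)\le\|v\|_A^2$. On edges inside $\Omega_l$, use the identity

$$
\alpha u_i-\sigma\beta u_j=\tfrac{\alpha+\beta}2(u_i-\sigma u_j)+\tfrac{\alpha-\beta}2(u_i+\sigma u_j)
$$

with $\alpha=\chi_l(i)$ and $\beta=\chi_l(j)$. On edges from $\Omega_l$ to $\Omega\setminus\Omega_l$, use that $\chi_l$ vanishes at the outer end. This gives

$$
\|\chi_lu\|_A^2\le Q_l(u):=2\mathcal E_l(u)+\sum_{i\in\Omega_l}x_i^lu_i^2 .
$$

Given $y$, let $u^l$ be the least-norm minimizer of

$$
J_l(u)=2\mathcal E_l(u)+\sum_{i\in\Omega_l}x_i^l\big(u_i-(P_0y)_i\big)^2
$$

subject to $u=y$ on $C\cap\Omega_l$. Define $Py=\sum_l\chi_lu^l$, so that $RP=I$. Since $u^l$ depends linearly on $(P_0y)|_{\Omega_l}$ alone, $\operatorname{nnz}(P)\le bq\operatorname{nnz}(P_0)$.

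If $Rv=y$, minimality gives $Q_l(v-u^l)=J_l(v)-J_l(u^l)\le J_l(v)$. Apply (5.1) to $v-Py=\sum_l\chi_l(v-u^l)$ to obtain

$$
\|v-Py\|_M^2\le\sum_lJ_l(v)\le2\|v\|_A^2+\|v-P_0y\|_X^2\le(8q\mu_M^\star+3)\|v\|_A^2. \qquad\square
$$

If $\omega$ is chosen so that $A\preceq\omega M$, the smoother $\omega M$ therefore gives a two-grid factor at most $(1-1/(\omega(8q\mu_M^\star+3)))^{1/2}$.

### 5.2. A multilevel method

Let $\Omega=C_0\supsetneq C_1\supsetneq\dots\supsetneq C_J=\emptyset$ be given grids, and put $F_j=C_j\setminus C_{j+1}$. Let $\Sigma_j$ be the Schur complement of $A$ on $C_j$, with diagonal $D_j$. Pointwise compatible relaxation is uniformly fast for these matrices when

$$
\|f\|_{D_j}^2\le K\|f\|_{\Sigma_j}^2\quad\text{for all } f \text{ supported on }F_j,\quad 0\le j<J. \tag{5.3}
$$

Interpolation operators $P_j$ from $C_{j+1}$ to $C_j$ define the hierarchical basis transform

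$$
\Pi(f_0,\dots,f_{J-1})=f_0+P_0\big(f_1+P_1(f_2+\cdots)\big).
$$

Let $\Delta$ be the diagonal matrix that agrees with $D_j$ on $F_j$.

**Theorem 5.3.** *Let $A$ be SPD and scaled diagonally dominant. Assume (5.3), and that $|C_j|\le\theta^jn$ for some $\theta<1$. The operators $P_j$ can be chosen so that $B=\Pi\Delta^{-1}\Pi^T$ is applied in $O(nK\log2K)$ operations and $BA$ has spectral condition number at most $8K$. The implied constant depends only on $\theta$.*

*Proof.* Schur complements inherit diagonal dominance. Put $\epsilon_j=1/(5(j+1)^2)$, and apply Corollary 4.4 to $\Sigma_j$ with accuracy $\epsilon_j^2$. The total number of nonzeros is

$$
O\Big(\sum_j\theta^jnK(j+1)^4\log(2K(j+1))\Big)=O(nK\log2K).
$$

Let $v=f+P_jy$, with $f$ supported on $F_j$. By orthogonality,

$$
\|v\|_{\Sigma_j}^2=\|f+Zy\|_{\Sigma_j}^2+\|y\|_{\Sigma_{j+1}}^2,
$$

where $Z$ is the difference between $P_j$ and the ideal operator. By (2.2), $\|Zy\|_{\Sigma_j}\le\epsilon_j\|y\|_{\Sigma_{j+1}}$. In these norms, the map $(f,y)\mapsto(f+Zy,y)$ and its inverse both have norm at most $1+\epsilon_j$. Since $\prod_j(1+\epsilon_j)^2\le e^{\pi^2/15}<2$, induction gives

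$$
\tfrac12\sum_j\|f_j\|_{\Sigma_j}^2\le\|\Pi f\|_A^2\le2\sum_j\|f_j\|_{\Sigma_j}^2 .
$$

By (5.3) and $\Sigma_j\preceq2D_j$, we conclude that $\Delta/(2K)\preceq\Pi^TA\Pi\preceq4\Delta$. $\square$

## 6. Examples

The first example shows that Corollary 4.4 is optimal up to its logarithm. The second identifies the elements for which compatible relaxation predicts sparse interpolation.

### 6.1. The cost of accuracy

Let $\omega\ge1$, $0<\epsilon\le1/32$, and $m\ge(1+\omega)/\epsilon$. Let $J=\mathbf 1\mathbf 1^T/m$, and consider the diagonally dominant M-matrix

$$
A=\begin{bmatrix}I+\omega(I-J)&-I\\-I&2I\end{bmatrix},
$$

with the last $m$ points coarse. Here $n=2m$, $K=\mu_D^\star\le1+\omega$, and $\Sigma\preceq2I$. The ideal weights are $W_\star=(I+\omega J)/(1+\omega)$.

Suppose that $P$ has weights $W=W_\star+Z$ and satisfies (4.4). Then $Z^TA_{ff}Z\preceq2\epsilon I$, so

$$
\|Z\|\le\tfrac14,\qquad\|(I-J)Z\|_F^2\le\frac{2\epsilon m}{1+\omega}.
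$$

The matrix $W'=W-I/(1+\omega)$ therefore satisfies

$$
\mathbf 1^TW'\mathbf 1\ge\frac m4,\qquad\|W'\|_F^2\le\frac{2\epsilon m}{1+\omega}+\frac{25}{16}\le\frac{4\epsilon m}{1+\omega}.
$$

By the Cauchy–Schwarz inequality, $\operatorname{nnz}(P)\ge\operatorname{nnz}(W')\ge nK/(128\epsilon)$.

Some assumption on the graph is also needed in Theorem 4.6. Take the Laplacian of a star plus $I/n$, with the leaves coarse, so that $\mu_D^\star=1$. Suppose that the center interpolates from $s$ leaves. The vector that is zero on those leaves and one elsewhere shows that $\mu_D(P)\ge(n-1)/(s+1)$.

### 6.2. Assembled matrices

Let $E$ be a positive semidefinite matrix with no zero row. We say that $A$ is *assembled from $E$* if it is a nonnegative diagonal matrix plus a sum of positive multiples of copies of $E$, each placed on an arbitrary ordered set of distinct points. Call $E$ *pairwise* if its range is spanned by vectors with at most two nonzeros.

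**Theorem 6.1.** *The following hold, with positive constants depending only on $E$.*

(i) *If $E$ is pairwise, then for every SPD matrix assembled from $E$ and every coarse grid, some interpolation operator with $O(n)$ nonzeros has $\mu_D(P)=O(\mu_D^\star)$.*

(ii) *If $E$ is not pairwise, there are arbitrarily large SPD matrices assembled from $E$, with $O(1)$ nonzeros per row and condition number $n^{O(1)}$, and coarse grids with $\mu_D^\star=O(1)$, for which the following holds. Every interpolation operator such that*

$$
\min_y\|v-Py\|_D^2\le n\|v\|_A^2\quad\text{for all }v \tag{6.1}
$$

*has at least $c\,n^2/\log^2n$ nonzeros.*

*Proof.* (i) Let vectors $g_k$, each with at most two nonzeros, span the range of $E$. Then $E$ is spectrally equivalent to $\sum_kg_kg_k^T$. Replacing each copy of $E$ by this sum gives a matrix $A'$ that is spectrally equivalent to $A$, with the same constants. It has factor width at most two, and is therefore scaled diagonally dominant [3]. Apply Theorem 4.3 to $A'$ with $X=D$ and $\epsilon=1$. Both quantities in (2.1) change by bounded factors when $A'$ is replaced by $A$.

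(ii) Order the coordinates so that $\ker E=\{(Gy,y)\}$ for some matrix $G$. Call the first group of coordinates *outputs* and the second *inputs*. The rows of $H=[\,I\ \ {-G}\,]$ span the range of $E$, so $E$ is spectrally equivalent to $H^TH$. Since $E$ is not pairwise, some row of $G$ has two nonzeros, say $G_{11}$ and $G_{12}$.

We assemble a butterfly network. Take points $(l,s)$ with $0\le l\le k$ and $s\in\{0,1\}^k$. For each $(l,s)$ with $l\ge1$, place one copy of $E$ as follows:

- its first output is $(l,s)$;
- its first two inputs are $(l-1,s)$ and $(l-1,s')$, where $s'$ is $s$ with bit $l$ reversed;
- its other coordinates are new points;
- its weight is $\theta^{2l}$, where $\theta=\min\{1,1/(3\|G\|)\}$.

Call the sum $A_0$. Each point belongs to at most three copies, and $n=\Theta(k2^k)$. Let $F$ consist of all outputs, and put $A=A_0+\tau I$, with $0<\tau\le\theta^{2k}$ chosen below.

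Suppose that $Rv=0$. Let $v_l$ collect the outputs at level $l$, and set $v_0=0$. Then

$$
\|v\|_A^2\ge c_1\sum_{l\ge1}\theta^{2l}|v_l-N_lv_{l-1}|^2\ge\frac{c_1}4\sum_{l\ge1}\theta^{2l}|v_l|^2,
$$

where the coupling matrices $N_l$ satisfy $\theta\|N_l\|\le\sqrt2\,\theta\|G\|\le\frac12$. The diagonal entry at an output of level $l$ is $O(\theta^{2l})$. Hence $\mu_D^\star=O(1)$.

Forward substitution shows that $\ker A_0$ is the range of an interpolation operator $P^0$. Exactly one directed path joins any point of level $0$ to any point $(k,s)$. The corresponding $4^k$ entries of $P^0$ are thus products of $k$ factors, each equal to $G_{11}$ or $G_{12}$. Since $k\le\log_2n$, there is an $\alpha>0$, depending only on $E$, such that these entries have modulus at least $n^{-\alpha}$, and

$$
\|P^0\|\le n^\alpha,\qquad\operatorname{diag}(A_0)\succeq n^{-2\alpha}I,\qquad\theta^{2k}\ge n^{-\alpha}.
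$$

Choose $\tau=n^{-8\alpha-3}$. The condition number of $A$ is then $n^{O(1)}$.

Apply (6.1) to the vectors in the range of $P^0$. The minimizer depends linearly on the vector, so there is a matrix $T$ with

$$
\|P^0-PT\|\le n^{2\alpha}\sqrt{n\tau}=n^{-2\alpha-1}=:\beta .
$$

The $C$-rows give $\|I-T\|\le\beta\le\frac12$, and hence $\|P\|\le4n^\alpha$. For $n>5$,

$$
\|P-P^0\|\le\beta(1+\|P\|)<n^{-\alpha}.
$$

All $4^k$ of the entries above are therefore nonzero in $P$, and $4^k\ge c\,n^2/\log^2n$. $\square$

The failure in (ii) concerns actual convergence, and not only the measure. By the identity of [12], the squared two-grid factor equals $1-1/K_{TG}$, where

$$
K_{TG}=\max_{v\ne0}\min_y\frac{\|v-Py\|_{\widetilde M}^2}{\|v\|_A^2}.
$$

Every convergent weighted Jacobi smoother has $\widetilde M\succeq D/4$. Any interpolation operator with fewer than $c\,n^2/\log^2n$ nonzeros thus gives a squared factor at least $1-4/n$.

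Finally, consider scalar diffusion with an elementwise constant positive coefficient, discretized by Lagrange elements of fixed degree on a shape-regular mesh. Each element matrix has the constants as its kernel and is uniformly equivalent to a multiple of a complete-graph Laplacian; see [4, 22]. The proof of (i) applies. Every coarse grid therefore admits interpolation with $O(n)$ nonzeros and $\mu_D(P)=O(\mu_D^\star)$, independently of the mesh size and of the coefficient.

By contrast, the lowest-order curl-curl element on a triangle has its range spanned by one vector with three nonzeros, so it falls under (ii). That counterexample uses a nongeometric assembly and pointwise relaxation. It does not exclude positive results for Maxwell's equations that exploit the mesh or a distributive smoother.

## References

[1] A. S. Bandeira, A. Singer, and D. A. Spielman, *A Cheeger inequality for the graph connection Laplacian*, SIAM J. Matrix Anal. Appl., 34 (2013), pp. 1611–1630.

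[2] J. Batson, D. A. Spielman, and N. Srivastava, *Twice-Ramanujan sparsifiers*, SIAM J. Comput., 41 (2012), pp. 1704–1721.

[3] E. G. Boman, D. Chen, O. Parekh, and S. Toledo, *On factor width and symmetric H-matrices*, Linear Algebra Appl., 405 (2005), pp. 239–248.

[4] E. G. Boman, B. Hendrickson, and S. Vavasis, *Solving elliptic finite element systems in near-linear time with support preconditioners*, SIAM J. Numer. Anal., 46 (2008), pp. 3264–3284.

[5] A. Brandt, *General highly accurate algebraic coarsening*, Electron. Trans. Numer. Anal., 10 (2000), pp. 1–20.

[6] J. Brannick, F. Cao, K. Kahl, R. D. Falgout, and X. Hu, *Optimal interpolation and compatible relaxation in classical algebraic multigrid*, SIAM J. Sci. Comput., 40 (2018), pp. A1473–A1493.

[7] J. Brannick and R. D. Falgout, *Compatible relaxation and coarsening in algebraic multigrid*, SIAM J. Sci. Comput., 32 (2010), pp. 1393–1416.

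[8] J. Brannick, S. P. MacLachlan, J. B. Schroder, and B. S. Southworth, *The role of energy minimization in algebraic multigrid interpolation*, arXiv:1902.05157, 2019.

[9] J. Brannick and L. Zikatanov, *Algebraic multigrid methods based on compatible relaxation and energy minimization*, in Domain Decomposition Methods in Science and Engineering XVI, Springer, 2007, pp. 15–26.

[10] P. Diaconis and D. Stroock, *Geometric bounds for eigenvalues of Markov chains*, Ann. Appl. Probab., 1 (1991), pp. 36–61.

[11] R. D. Falgout and P. S. Vassilevski, *On generalizing the algebraic multigrid framework*, SIAM J. Numer. Anal., 42 (2004), pp. 1669–1693.

[12] R. D. Falgout, P. S. Vassilevski, and L. T. Zikatanov, *On two-grid convergence estimates*, Numer. Linear Algebra Appl., 12 (2005), pp. 471–494.

[13] J. Galvis and Y. Efendiev, *Domain decomposition preconditioners for multiscale flows in high contrast media: reduced dimension coarse spaces*, Multiscale Model. Simul., 8 (2010), pp. 1621–1644.

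[14] N. Kahale, *A semidefinite bound for mixing rates of Markov chains*, Random Structures Algorithms, 11 (1997), pp. 299–313.

[15] R. Kyng, Y. T. Lee, R. Peng, S. Sachdeva, and D. A. Spielman, *Sparsified Cholesky and multigrid solvers for connection Laplacians*, in Proc. 48th ACM STOC, 2016, pp. 842–850.

[16] S. MacLachlan, T. Manteuffel, and S. McCormick, *Adaptive reduction-based AMG*, Numer. Linear Algebra Appl., 13 (2006), pp. 599–620.

[17] S. MacLachlan and Y. Saad, *A greedy strategy for coarse-grid selection*, SIAM J. Sci. Comput., 29 (2007), pp. 1825–1853.

[18] A. Moitra, *Approximation algorithms for multicommodity-type problems with guarantees independent of the graph size*, in Proc. 50th IEEE FOCS, 2009, pp. 3–12.

[19] R. Moussa and K. Kahl, *A theory of relaxation-based algebraic multigrid*, arXiv:2603.26513, 2026.

[20] J. W. Ruge and K. Stüben, *Algebraic multigrid (AMG)*, in Multigrid Methods, S. F. McCormick, ed., SIAM, Philadelphia, 1987, pp. 73–130.

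[21] P. Vaněk, J. Mandel, and M. Brezina, *Algebraic multigrid by smoothed aggregation for second and fourth order elliptic problems*, Computing, 56 (1996), pp. 179–196.

[22] J. Xu and L. Zikatanov, *Algebraic multigrid methods*, Acta Numer., 26 (2017), pp. 591–721.

[23] X. Xu and C.-S. Zhang, *On the ideal interpolation operator in algebraic multigrid methods*, SIAM J. Numer. Anal., 56 (2018), pp. 1693–1710.
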